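\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Gt}{\widetilde G}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{Correlation Clustering and De-sparsification:\\ Every Cut Sparsifier Is Enough}
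\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi, Khanna, and Putterman designed a linear sketch of size $\Ot(n)$ that turns any polynomial-time $\alpha$-approximation for correlation clustering into an $(\alpha+o(1))$-approximation. Their recovery algorithm \emph{de-sparsifies} the sketch into a simple unweighted graph. It is randomized, and it needs a spectral sparsifier together with an exact list of the weakly connected edges. They asked whether a cut sparsifier alone can be de-sparsified efficiently, and suggested that it probably cannot.

\medskip
We show that a cut sparsifier suffices for both tasks. First, from \emph{any} $(1\pm\eps)$ cut sparsifier of a simple graph, and no other information, we recover an $(\alpha+O(\eps))$-approximate correlation clustering. The reduction is deterministic and runs in polynomial time. A loss linear in $\eps$ is necessary already for $\alpha=1$.

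\medskip
Second, we answer the de-sparsification question positively. A deterministic polynomial-time algorithm turns any $(1\pm\eps)$ cut sparsifier of a simple graph, with $\eps$ at most a small constant times $\log^{-10}n$, into a simple unweighted graph that preserves all cuts within $1\pm O(\sqrt\eps\log^5 n)$. Nothing is assumed about the minimum cut or the effective resistances.

\medskip
As applications, we obtain fully deterministic streaming and distributed algorithms that match any deterministic classical algorithm up to $o(1)$ in the ratio.
\end{abstract}

\section{Introduction}

In correlation clustering, the input is a simple graph $G=(V,E)$ on $n$ vertices. The task is to partition $V$ so as to minimize the number of \emph{disagreements}: edges whose ends are separated, and non-edges whose ends are together. Assadi, Khanna, and Putterman~\cite{AKP25} showed that any classical approximation ratio for this problem is nearly achievable from a particular sketch of $G$. We prove the same for every summary that preserves the cuts of $G$, and we resolve the de-sparsification question raised in their work.

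\subsection{Correlation Clustering and Cut Sparsifiers}

A cut sparsifier of $G$ determines a near-optimal clustering, if running time is ignored~\cite{ACGMW15,BCMT23}. It is a weighted graph, however, so the constant-factor algorithms for correlation clustering do not apply to it.

The main theorem of~\cite{AKP25} gets around this by storing more. Their $\Ot(n)$-size linear sketch recovers all edges of low strength exactly, a \emph{spectral} sparsifier of the remaining edges, and the number of edges. From these they sample a simple graph and run a classical $\alpha$-approximation on it, obtaining the ratio $\alpha+o(1)$. The spectral guarantee makes their convex program tractable, and the low-strength edges are stored because sampling would not preserve the small cuts. This leaves the original problem open:
\begin{quote}
\emph{Does an arbitrary cut sparsifier suffice to match classical algorithms in polynomial time?}
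\end{quote}
Our first result is that it does.

\begin{result}\label{res:cc}
Suppose correlation clustering has a polynomial-time $\alpha$-approximation, for a constant $\alpha$. Then an $(\alpha+O(\eps))$-approximate clustering of a simple graph can be computed in polynomial time from any $(1\pm\eps)$ cut sparsifier of it, for all sufficiently small $\eps$. The reduction is deterministic.
\end{result}

The main theorem of~\cite{AKP25} follows by applying Result~\ref{res:cc} with $\eps=1/\log n$ to any linear sketch for cut sparsification, such as those of~\cite{AGM12,LMW26}. Result~\ref{res:cc} also covers sparsifiers that have only $O(n/\eps^2)$ edges, that are not subgraphs of $G$, or that were chosen by an adversary. The loss $O(\eps)$ cannot be reduced in general (Appendix~\ref{app:tight}).

\subsection{De-sparsification Without Conditions}

The following question is posed in~\cite[Section 1.2]{AKP25}; we paraphrase it.
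\begin{quote}
\emph{Given a weighted cut sparsifier of an unknown simple graph, can one efficiently find some simple graph with nearly the same cuts?}
\end{quote}
The authors considered a negative answer likely, since recognizing cut sparsifiers is NP-hard. They gave a positive answer under two additional hypotheses: the input is a spectral sparsifier, and the minimum cut is $\Omega(\log n/\eps^2)$. We remove both.

\begin{result}\label{res:desp}
There is a constant $c_0>0$ and a deterministic polynomial-time algorithm with the following guarantee. For any $\eta\in(0,1)$, given any $(1\pm c_0\eta^2/\log^{10}n)$ cut sparsifier of a simple graph $G$, it outputs a simple unweighted $(1\pm\eta)$ cut sparsifier of $G$. If it is told the number of edges of $G$, the output has exactly that many edges.
\end{result}

Sparsifiers of this accuracy have $\Ot(n)$ edges whenever $1/\eta$ is polylogarithmic. There is no conflict with the hardness of recognition, because the output is less accurate than the input.

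\subsection{Implications for Sublinear Algorithms}

Since the origin of the sparsifier no longer matters, we may build it deterministically. In both corollaries, $\alpha$ is the ratio of any deterministic polynomial-time algorithm. For example, $\alpha=1.387$ is available from~\cite{GS26}.

\begin{corollary}\label{cor:dist}
Let the edges of $G$ be partitioned among $k$ machines. There is a deterministic polynomial-time protocol in which each machine sends one message of $O(\eps^{-2}n\log n)$ bits to a coordinator, who outputs an $(\alpha+\eps)$-approximate clustering.
\end{corollary}

\begin{corollary}\label{cor:stream}
There is a deterministic polynomial-time algorithm that makes one pass over an insertion-only stream, stores $\Ot(n/\eps^2)$ bits, and outputs an $(\alpha+\eps)$-approximate clustering.
\end{corollary}

The distributed protocol of~\cite{AKP25} is randomized, and their insertion-only algorithm needs randomness after the stream ends.

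\begin{remark}
As in~\cite{AKP25}, our space bounds concern the summary; recovery may use polynomial space. Also, Result~\ref{res:desp} does not subsume the conditional results of~\cite{AKP25}. Under their hypotheses they lose only a constant factor in accuracy, and when all effective resistances are small they preserve the spectrum too. We do not know whether the loss in Result~\ref{res:desp} is necessary, or whether it has an unconditional spectral analogue.
\end{remark}

\subsection{Our Techniques}

We keep the outline of~\cite{AKP25}: find a graph with weights in $[0,1]$ by convex programming, and then make it unweighted. Both steps have to be done differently.

For Result~\ref{res:cc}, we repeatedly improve a clustering. If its current cost is $\beta$, we use the sparsifier to find near-cliques that can be contracted at a loss of $O(\eps\beta)$. These play the role of the atoms in preclustering~\cite{CLLN23}. Only $O(\beta)$ edges survive the contraction, so it is enough to fit the contracted graph \emph{additively}. Grothendieck's inequality makes this tractable~\cite{AN06}, as it does in private graph release~\cite{EKKL20}. The blow-up reduction of~\cite{CMSY15} then yields an unweighted instance.

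For Result~\ref{res:desp}, we write each Laplacian $L$ through the numbers $\one_S^\top L\one_T$, where $S$ and $T$ range over the clusters of a R\"acke decomposition~\cite{Rac02,HHR03}. Li~\cite{Li21} used a related expansion over an expander hierarchy. A level-set argument in the style of Bilu and Linial~\cite{BL06} shows that, in these coordinates, cut error $\eps$ implies \emph{spectral} error $\Ot(\sqrt\eps)$. This gives a tractable convex program.

The main difficulty is rounding in the presence of small cuts. We use the fact that the coordinates of the unknown graph are integers. Rounding the coordinates of the sparsifier recovers them exactly when $S$ and $T$ both have small cuts, and with few mistakes when one of them does. Adding this information to the program forces certain sums of variables to be nearly integral. We then round one binary digit at a time~\cite{LSV86}, pairing the variables so that these sums are respected. A pairing can respect the hierarchy at only one end of an edge. The key observation is that one end is enough: the end lying inside the smallest cut that the edge crosses contributes little variance, however it is paired.

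\subsection{Related Work}

The Pivot algorithm~\cite{ACN08} gives a $3$-approximation. The cluster LP gives $1.485+\eps$~\cite{CCL24}; the value $1.437$ quoted in~\cite{AKP25} was later corrected to this one. Garc\'ia-Soriano and Schohn~\cite{GS26} obtained $1.3865+\eps$ deterministically, and Azizeddin and Kipouridis~\cite{AK27} recently gave a randomized algorithm with ratio below $4/3$. Result~\ref{res:cc} applies to each of these. Several specific algorithms also run in sublinear time or space~\cite{AW22,CCL25,GS26}. Those implementations draw random samples from $G$ itself, which is not available in our setting.

\section{Preliminaries}

\paragraph{Notation.}
A weighted graph $F$ assigns a nonnegative weight $F_e$ to each pair $e\in\binom V2$. It is \emph{fractional} if all weights lie in $[0,1]$, and \emph{simple} if they lie in $\{0,1\}$. We write $|F|$ for its total weight, $F(X,X')$ for the weight between disjoint sets, and $L_F$ for its Laplacian. Thus $\cut_F(X)=\one_X^\top L_F\one_X$. We extend this notation linearly to differences of graphs. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

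Throughout, $G$ is the unknown simple graph, $m=|G|$, and $\vol(X)$ is the sum of the degrees in $G$ of the vertices of $X$. Polynomial time means polynomial in $n$, $1/\eps$, and the length of the input.

\paragraph{Correlation clustering.}
In a fractional graph $F$, a pair $e$ costs $F_e$ if its ends are separated and $1-F_e$ otherwise. The cost of a clustering $\cC$ is therefore
\begin{equation}\label{eq:cost}
\CC_F(\cC)=\sum_{C\in\cC}\cut_F(C)+\sum_{C\in\cC}\binom{|C|}2-|F|,
\end{equation}
as in~\cite{BCMT23,AKP25}. Its minimum is $\OPT(F)$. Note that $\sum_{C\in\cC}\cut_F(C)\le2\,\CC_F(\cC)$.

\subsection{Cut Sparsifiers}

\begin{definition}
A weighted graph $H$ on $V$ is a \textbf{$(1\pm\eps)$ cut sparsifier} of $G$ if $|\cut_H(X)-\cut_G(X)|\le\eps\,\cut_G(X)$ for every $X\subseteq V$.
\end{definition}

From now on $H$ is such a graph, with rational weights. It need not be sparse or a subgraph of $G$.

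A family $\cL$ of nonempty subsets of $V$ is \emph{laminar} if any two members are nested or disjoint. It has \emph{height} at most $h$ if each vertex lies in at most $h$ members. Once $\cL$ is fixed, we let $M(F)$ be the $\cL\times\cL$ matrix with entries
\[
M(F)_{S,T}=\one_S^\top L_F\one_T .
\]

\begin{lemma}\label{lem:bilinear}
For all $X,X'\subseteq V$,
\begin{equation}\label{eq:twosets}
|\one_X^\top(L_H-L_G)\one_{X'}|\le2\eps\,(\cut_G(X)+\cut_G(X')).
\end{equation}
If $\cL$ is laminar of height at most $h$, then for all $x,y\in[-1,1]^{\cL}$,
\begin{equation}\label{eq:bilinear}
|x^\top(M(H)-M(G))y|\le4h\eps\Big(\sum_{S:x_S\ne0}\cut_G(S)+\sum_{T:y_T\ne0}\cut_G(T)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $P=X\setminus X'$ and $Q=X'\setminus X$. In any graph, the parallelogram law gives
\[
2\cdot\one_X^\top L\one_{X'}=\cut(X)+\cut(X')-2\cut(P)-2\cut(Q)+\cut(P\cup Q).
\]
Cut functions satisfy $\cut(P\cup Q)\le\cut(P)+\cut(Q)\le\cut(X)+\cut(X')$. Applying the sparsifier guarantee to each of the five terms proves~\eqref{eq:twosets}.

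By bilinearity, it suffices to prove~\eqref{eq:bilinear} when the nonzero entries of $x$ and $y$ are $\pm1$. Members of $\cL$ at the same depth are disjoint. Grouping by depth and sign therefore writes $\sum_Sx_S\one_S$ as a signed sum of at most $2h$ indicator vectors, whose cuts in $G$ total at most $\sum_{S:x_S\ne0}\cut_G(S)$. Do the same for $y$, and apply~\eqref{eq:twosets} to each pair of indicators.
\end{proof}

\subsection{Algorithmic Tools}

The ellipsoid method~\cite{GLS88} minimizes a convex function over an explicit nonempty rational polytope, to inverse-polynomial additive error, in polynomial time. It suffices that the function can be evaluated efficiently to any precision and has a polynomially bounded Lipschitz constant. This will be the case in both of our uses.

For a matrix $D$, let $\|D\|_\sdp$ be the maximum of $\sum_{i,j}D_{ij}\langle u_i,v_j\rangle$ over unit vectors $u_i,v_j$. This norm is computable by semidefinite programming.

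\begin{proposition}[Grothendieck's inequality; see~\cite{AN06}]\label{prop:groth}
$\|D\|_\sdp\le2\max x^\top Dy$, where the maximum is over vectors $x,y$ with entries $\pm1$.
\end{proposition}

\begin{proposition}[\cite{HHR03}, following~\cite{Rac02}]\label{prop:tree}
Given a connected graph $F$ with polynomially bounded integer weights, one can compute in deterministic polynomial time a rooted tree of height $O(\log n)$, whose leaves are the vertices of $F$, with the following property. Give the tree edge above a node with leaf set $S$ the capacity $\cut_F(S)$. Then every multicommodity demand between leaves that is routable in the tree is routable in $F$ with congestion $O(\log^2n\log\log n)$.
\end{proposition}

The last tool is the standard bound for matrix Rademacher series~\cite{Tro12}, derandomized by a pessimistic estimator as in~\cite{WX08}. Appendix~\ref{app:sign} recalls the argument.

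\begin{proposition}\label{prop:sign}
Given symmetric $N\times N$ matrices $Z_1,\dots,Z_r$ with $\|\sum_iZ_i^2\|\le1$, one can find in deterministic polynomial time signs $\sigma_i\in\{\pm1\}$ with $\|\sum_i\sigma_iZ_i\|=O(\sqrt{\log(2N)})$.
\end{proposition}

\section{Clustering from a Cut Sparsifier: Proof of Result~\ref{res:cc}}

The formal version of Result~\ref{res:cc} is the following. In this section, hidden constants may depend on $\alpha$.

\begin{theorem}\label{thm:cc}
For every constant $\alpha\ge1$ there is $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$. Let $\cA$ be an $\alpha$-approximation algorithm for correlation clustering on simple graphs. A deterministic polynomial-time algorithm with oracle access to $\cA$, given $\eps$ and any $(1\pm\eps)$ cut sparsifier $H$ of a simple graph $G$, outputs a clustering of cost at most $(\alpha+O(\eps))\,\OPT(G)$.
\end{theorem}

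A randomized $\cA$ may also be used, and the guarantee then holds with high probability. If its ratio holds only in expectation, repeat each call $O(\eps^{-1}\log n)$ times and keep the best answer.

The theorem comes from iterating one improvement step.

\begin{lemma}\label{lem:improve}
Given $H$, $m$, and a clustering $\cP$, one can compute in deterministic polynomial time, with one call to $\cA$, a clustering $\cP'$ such that
\[
\CC_G(\cP')\le\alpha\,\OPT(G)+O(\eps)\cdot(\CC_G(\cP)+1).
\]
If the value supplied for $m$ is wrong, the procedure still returns some clustering in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Suppose first that $m$ is known. Let $\kappa=O(\eps)$ be the factor in Lemma~\ref{lem:improve}, and choose $\eps_0$ so that $\kappa\le1/4$. Start from any clustering and apply the lemma $t=1+\lceil\log_2n\rceil$ times. The final cost is at most
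\[
\frac{\alpha\,\OPT(G)+\kappa}{1-\kappa}+\kappa^tn^2\le\frac{\alpha\,\OPT(G)}{1-\kappa}+\frac{7\kappa}3 .
\]
If $\OPT(G)=0$, this is less than $1$, so the cost is $0$. Otherwise it is at most $(\alpha+O(\eps))\OPT(G)$.

In general, try every value of $m$ from $0$ to $\binom n2$. Among the resulting clusterings, return one that minimizes $\sum_C\cut_H(C)+\sum_C\binom{|C|}2$. By~\eqref{eq:cost}, this score lies in $m+(1\pm2\eps)\CC_G(\cC)$ for the true $m$. The selection thus loses a factor of at most $(1+2\eps)/(1-2\eps)$.
\end{proof}

For the rest of the section, fix $\cP$, put $\beta=\CC_G(\cP)$ and $\gamma=1/1000$, and assume $\eps\le\gamma/10$. The algorithm does not need to know $\beta$.

\subsection{Finding Atoms in the Sparsifier}

For a vertex $v$ in a cluster $P\in\cP$, let $s_v=|P|$, and write $s(Z)=\sum_{v\in Z}s_v$. For any weighted graph $F$, define
\[
\ell_F(v)=s_v-1+2\cdot\one_{\{v\}}^\top L_F\one_P-\cut_F(\{v\}).
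\]
When $F$ is fractional, this is the cost under $\cP$ of the pairs containing $v$. Hence $\sum_v\ell_G(v)=2\beta$, and $\vol(Z)\le s(Z)+2\beta$ for every $Z\subseteq V$. Applying~\eqref{eq:twosets} to $Z\cap P$ and $P$, for each $P\in\cP$, gives
\begin{equation}\label{eq:local}
\Big|\sum_{v\in Z}(\ell_H(v)-\ell_G(v))\Big|\le5\eps\,\vol(Z)+8\eps\beta\le5\eps\,s(Z)+18\eps\beta .
\end{equation}

\begin{definition}
A vertex $v$ is \textbf{suspicious} if $\ell_H(v)>\gamma s_v$. If a cluster $P\in\cP$ has at most $\gamma|P|$ suspicious vertices, its other vertices form an \textbf{atom}. The \textbf{blocks} are the atoms and the singletons of the vertices outside atoms. A fractional graph $F$ is \textbf{tight} if $\ell_F(v)\le2\gamma s_v$ for every vertex $v$ in an atom.
\end{definition}

The sparsifier can misrepresent individual vertices, so $G$ need not be tight. It is, however, close to a tight graph.

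\begin{lemma}\label{lem:atoms}
The blocks $A$ satisfy $\sum_A\cut_G(A)=O(\beta)$. Moreover, some tight simple graph $G^\circ$ differs from $G$ in at most $72\eps\beta$ pairs.
\end{lemma}

\begin{proof}
Let $Z_1$ be the set of suspicious vertices. By~\eqref{eq:local}, $\gamma s(Z_1)\le2\beta+5\eps s(Z_1)+18\eps\beta$, so $s(Z_1)=O(\beta)$. The set $U$ of vertices outside atoms has $s(U)\le s(Z_1)/\gamma$, and hence $\vol(U)=O(\beta)$. An edge between two blocks either touches $U$ or is a disagreement of $\cP$. This proves the first statement.

Let $Z_2$ be the set of vertices $v$ that are not suspicious but have $\ell_G(v)>2\gamma s_v$. Put $\xi=\sum_{v\in Z_2}\ell_G(v)$. On $Z_2$ we have $\ell_G-\ell_H\ge\ell_G/2$, and $s(Z_2)\le\xi/(2\gamma)$. So~\eqref{eq:local} gives $\xi/2\le\xi/4+18\eps\beta$, that is, $\xi\le72\eps\beta$.

Obtain $G^\circ$ by flipping every pair that touches $Z_2$ and is a disagreement of $\cP$. This makes $\ell$ zero on $Z_2$ and increases it nowhere, so $G^\circ$ is tight.
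\end{proof}

Call a clustering \emph{unsplit} if each atom lies within one cluster. The following is a fractional form of a familiar property of atoms~\cite{CLLN23}.

\begin{lemma}\label{lem:merge}
Given a tight fractional graph $F$ and a clustering, one can find in polynomial time an unsplit clustering whose cost in $F$ is no larger.
\end{lemma}

\begin{proof}
We treat the atoms one at a time and move only vertices of the current atom, so atoms treated earlier stay intact. Let $A\subseteq P$ be an atom of size $a$. By tightness, every $v\in A$ satisfies
\begin{equation}\label{eq:atom}
\sum_{u\in A\setminus\{v\}}(1-F_{uv})+\sum_{u\notin A}F_{uv}\le3\gamma|P|\le a/100 .
\end{equation}
Making $A$ a cluster by itself would thus give the pairs touching $A$ a total cost of at most $a^2/100$. If they currently cost at least that much, we do so.

Otherwise, let $C$ be a cluster maximizing $k=|C\cap A|$. Each vertex of $A$ is separated from at least $a-k$ others in $A$. By~\eqref{eq:atom}, the pairs inside $A$ cost at least $a(a-k-a/100)/2$, which forces $k\ge0.97a$. The pairs between $C\cap A$ and $C\setminus A$ cost at least $k(|C\setminus A|-a/100)$, which forces $|C\setminus A|\le0.03a$.

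Now move the vertices of $A\setminus C$ into $C$ one by one. Throughout, $|A\triangle C|\le0.06a$. By~\eqref{eq:atom}, the pairs containing the moved vertex cost at least $0.96a$ before its move and at most $0.07a$ afterwards.
\end{proof}

\subsection{Recovering a Fractional Instance}

\begin{lemma}\label{lem:fit}
From $H$, $m$, and $\cP$, one can compute in deterministic polynomial time a tight fractional graph $W$ such that $|\CC_W(\cC)-\CC_G(\cC)|=O(\eps)(\beta+1)$ for every unsplit clustering $\cC$.
\end{lemma}

\begin{proof}
Let $\cL$ be the family of blocks, which has height $1$. Tightness is a system of linear inequalities, and the disjoint union of cliques on the clusters of $\cP$ satisfies it. Over the nonempty polytope of tight fractional graphs $W$, minimize
\[
\|M(W)-M(H)\|_\sdp+\big||W|-m\big|
\]
to additive error $\eps$.

By~\eqref{eq:bilinear}, Lemma~\ref{lem:atoms}, and Proposition~\ref{prop:groth}, we have $\|M(H)-M(G)\|_\sdp=O(\eps\beta)$. Flipping one pair changes at most four entries of $M$, each by $1$. Hence $G^\circ$ has objective value $O(\eps\beta)$. By the triangle inequality, the computed graph satisfies
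\[
\|M(W)-M(G)\|_\sdp+\big||W|-m\big|=O(\eps)(\beta+1).
\]
Given an unsplit clustering $\cC$, assign orthonormal vectors to its clusters, and let $u_A$ be the vector of the cluster containing the block $A$. For every $F$,
\[
\sum_{C\in\cC}\cut_F(C)=\sum_{A,A'\in\cL}M(F)_{A,A'}\langle u_A,u_{A'}\rangle .
\]
So these sums for $W$ and $G$ differ by at most $\|M(W)-M(G)\|_\sdp$. The lemma follows from~\eqref{eq:cost}.
\end{proof}

\subsection{Concluding the Proof of Lemma~\ref{lem:improve}}

Fractional instances reduce to simple ones by blowing up the vertices~\cite{CMSY15}. We need a deterministic version, proved in Appendix~\ref{app:blowup}.

\begin{lemma}\label{lem:blowup}
Given a fractional graph $W$, one can find in deterministic polynomial time, with one call to $\cA$, a clustering whose cost in $W$ is at most $\alpha\,\OPT(W)+\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
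Compute $W$ by Lemma~\ref{lem:fit}, cluster it by Lemma~\ref{lem:blowup}, and make the result unsplit by Lemma~\ref{lem:merge}. Call the outcome $\cP'$. These steps can be carried out whatever value is supplied for $m$.

Suppose the value is correct. By Lemma~\ref{lem:merge}, $G^\circ$ has an unsplit optimal clustering $\cC^\circ$. By Lemma~\ref{lem:atoms}, $\CC_G(\cC^\circ)\le\OPT(G)+144\eps\beta$. We also have $\CC_W(\cP')\le\alpha\,\CC_W(\cC^\circ)+\eps$. Applying Lemma~\ref{lem:fit} to both $\cP'$ and $\cC^\circ$ gives the claimed bound.
\end{proof}

\section{De-sparsifying Cut Sparsifiers: Proof of Result~\ref{res:desp}}

The previous section preserved the costs of certain clusterings, and it enlarged the vertex set. We now construct a simple graph on $V$ itself that preserves every cut.

\begin{theorem}\label{thm:desp}
There is a constant $c_1>0$ such that the following holds for $0<\eps\le c_1/\log^{10}n$. Given $\eps$ and any $(1\pm\eps)$ cut sparsifier $H$ of a simple graph $G$, one can compute in deterministic polynomial time a simple graph $\Gt$ that is a $(1\pm O(\sqrt\eps\log^5n))$ cut sparsifier of $G$. If $m$ is also given, then $\Gt$ has exactly $m$ edges.
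\end{theorem}

\subsection{Building the Coordinates}

The graphs $G$ and $H$ have the same zero cuts, and hence the same connected components. In this section a \emph{pair} always consists of two vertices of the same component, and all graphs are supported on such pairs. In particular, the indicator of a component is in the kernel of every Laplacian we consider.

The weights of $H$ are at most $2n$, and its nonzero cuts are at least $1/2$. Rounding the weights down to multiples of $1/n^2$ thus changes each cut by a factor of at most $2$. Apply Proposition~\ref{prop:tree} to each component of this rounded graph, after scaling. Let $\cL$ consist of the leaf sets of the tree nodes, other than the components themselves. It is laminar, has at most $2n$ members, and has height at most $h$ for some $h=\Theta(\log n)$.

Define the \emph{capacity} of $S\in\cL$ as $c(S)=2\cut_H(S)$, so that $1\le\cut_G(S)\le c(S)$. With $\Lambda$ the diagonal matrix of capacities, put
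\[
\|D\|_c=\|\Lambda^{-1/2}D\Lambda^{-1/2}\| .
\]

\begin{lemma}\label{lem:coords}
For every weighted graph $F$ and every $X\subseteq V$,
\[
|\cut_F(X)-\cut_H(X)|\le O(\log^2n\log\log n)\cdot\|M(F)-M(H)\|_c\cdot\cut_H(X).
\]
\end{lemma}

\begin{proof}
We may suppress tree nodes with one child. Label the tree nodes with $0$ and $1$ so that the leaves are labeled by $\one_X$ and the edges with differently labeled ends have minimum total capacity. By max-flow min-cut, a flow of this value can be sent in the trees from $X$ to $V\setminus X$. By Proposition~\ref{prop:tree}, the value is $O(\log^2n\log\log n)\,\cut_H(X)$.

Let $z_S$ be the label of $S$ minus the label of its parent. Then $\sum_Sc(S)z_S^2$ obeys the same bound. By telescoping, $\sum_Sz_S\one_S$ differs from $\one_X$ by a vector that is constant on each component. Hence $\cut_F(X)-\cut_H(X)=z^\top(M(F)-M(H))z$, and the lemma follows.
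\end{proof}

For a pair $e=(u,v)$, define $b_e\in\{0,\pm1\}^{\cL}$ by $b_e(S)=\one_S(u)-\one_S(v)$. We say that $e$ \emph{crosses} $S$ if $b_e(S)\ne0$. Each pair crosses at most $2h$ sets, and $M(F)=\sum_eF_e\,b_eb_e^\top$.

\subsection{What the Sparsifier Reveals}

Set $K=1/(32h\eps)$. Call $S\in\cL$ \textbf{light} if $c(S)\le K$, and \textbf{heavy} otherwise. Let $R$ be the matrix obtained by rounding each entry of $M(H)$ to a nearest integer.

\begin{lemma}\label{lem:reveal}
There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item $\|M(H)-M(G)\|_c\le C_1h\sqrt\eps$;
\item $R_{S,T}=M(G)_{S,T}$ whenever $S$ and $T$ are both light;
\item $\sum_{S\text{ light}}|R_{S,T}-M(G)_{S,T}|\le c(T)/K$ for every $T\in\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=M(H)-M(G)$.

\emph{Part 1.} Fix $x$ with $\sum_Sc(S)x_S^2=1$; we must bound $|x^\top Dx|$. For $i\in\mathbb Z$, let $x^{(i)}$ be the restriction of $x$ to $I_i=\{S:2^{i-1}<|x_S|\le2^i\}$. Put $\mu_i=4^i\sum_{S\in I_i}c(S)$, so that $\sum_i\mu_i\le4$. By~\eqref{eq:bilinear},
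\[
|(x^{(i)})^\top Dx^{(j)}|\le4h\eps\,2^{i+j}(4^{-i}\mu_i+4^{-j}\mu_j)\le4h\eps\,2^{|i-j|}(\mu_i+\mu_j).
\]
For an integer $r\ge0$, the terms with $|i-j|\le r$ therefore contribute $O(h\eps2^r)$ in total.

If $S\in I_i$ and $T\in I_j$ with $i-j>r$, then $|x_Sx_T|\le2^{-r}x_S^2$. Since a pair crosses at most $2h$ sets,
\[
\sum_T|D_{S,T}|\le2h(\cut_H(S)+\cut_G(S))\le4h\,c(S).
\]
The remaining terms thus contribute at most $8h2^{-r}$. Choose $r$ with $2^r=\Theta(\eps^{-1/2})$.

\emph{Part 2.} By~\eqref{eq:bilinear}, $|D_{S,T}|\le8h\eps K=1/4$, and $M(G)_{S,T}$ is an integer.

\emph{Part 3.} Fix $T$. Let $J$ be the family of light sets $S$ with $R_{S,T}\ne M(G)_{S,T}$, and let $\xi=\sum_{S\in J}|D_{S,T}|$. Each term of this sum is at least $1/2$, so $|J|\le2\xi$. Apply~\eqref{eq:bilinear} with $x_S$ the sign of $D_{S,T}$ on $J$ and zero elsewhere, and with $y$ the unit vector at $T$. This gives
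\[
\xi\le4h\eps\,(K|J|+c(T))\le\xi/4+4h\eps\,c(T).
\]
Hence $\xi\le c(T)/(6K)$. The sum in the statement is at most $\xi+|J|/2\le2\xi$.
\end{proof}

\subsection{Recovering a Nearly Integral Fractional Graph}

Let $A^\circ$ be a light set or a component. Its \textbf{cell} $A$ consists of the vertices of $A^\circ$ that lie in no light proper subset of $A^\circ$. The nonempty cells partition $V$, and each light set is a union of cells. Moreover,
\begin{equation}\label{eq:cell}
\one_A=\one_{A^\circ}-\sum_S\one_S,
\end{equation}
where $S$ ranges over the maximal light proper subsets of $A^\circ$. Each light set occurs in at most two of the identities~\eqref{eq:cell}. For distinct cells $A$ and $B$ we have $G(A,B)=-\one_A^\top L_G\one_B$. By~\eqref{eq:cell} and part~2 of Lemma~\ref{lem:reveal}, \emph{we can compute this number exactly from $R$}.

We divide the pairs into \textbf{groups}. The \emph{internal group} contains all pairs whose ends share a cell; such pairs cross no light set. In addition, any two distinct nonempty cells of a component define a \emph{crossing group}, consisting of the pairs between them.

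All pairs of a crossing group cross the same light sets, and they cross at least one. Among these sets, fix one of least capacity and call it the \textbf{bottleneck} of the group. Exactly one of the two cells lies inside the bottleneck. We call it the \textbf{inner} cell and the other the \textbf{outer} cell, and we use the same words for the two ends of a pair. We write a crossing group as $(A,B)$, with $A$ the outer cell.

\begin{definition}
For a fractional graph $Y$, the \textbf{defect} of $T\in\cL$ is
\[
\phi_Y(T)=\sum_{\text{crossing groups }(A,B)}\operatorname{dist}\big(Y(A\cap T,B),\,\mathbb Z\big).
\]
\end{definition}

\begin{lemma}\label{lem:fractional}
One can compute in deterministic polynomial time a fractional graph $Y$, whose weights are multiples of $2^{-q}$ for some $q=O(\log(n/\eps))$, such that:
\begin{enumerate}
\item every group has integer total weight, and $|Y|=m$ if $m$ is given;
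\item $\|M(Y)-M(H)\|_c\le2C_1h\sqrt\eps$;
\item $\cut_Y(T)\le2c(T)$ and $\phi_Y(T)\le6c(T)/K$ for every $T\in\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $m$ is given. Then we know the number of edges of $G$ in every group. Over the polytope of fractional graphs with these group totals, consider the convex constraints
\begin{align*}
\|M(Y)-M(H)\|_c&\le C_1h\sqrt\eps,\\
\cut_Y(T)&\le c(T)&&\text{for all }T\in\cL,\\
\sum_{S\text{ light}}|M(Y)_{S,T}-R_{S,T}|&\le c(T)/K&&\text{for all }T\in\cL.
\end{align*}
By Lemma~\ref{lem:reveal}, $Y=G$ satisfies them. Minimize the largest ratio of a left side to its right side, and obtain a point where all ratios are at most $3/2$. Then round each weight up or down to a multiple of $2^{-q}$, keeping the group totals. For a suitable $q=O(\log(n/\eps))$, all ratios stay at most $2$.

If $m$ is not given, only the total of the internal group is unknown. We try every integer value for it and keep one for which the computation succeeds. The rest of the proof does not use this total.

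It remains to bound the defect. A group $(A,B)$ contributes to $\phi_Y(T)$ only if $T$ splits $A$, meaning $\emptyset\ne A\cap T\ne A$. By laminarity, this forces $A^\circ$ to be the smallest light set or component containing $T$. So $T$ splits at most one cell $A$, and $T\setminus A$ is a union of cells.

The graphs $Y$ and $G$ have the same weight between any two distinct cells. Hence $\one_{A'}^\top L_{Y-G}\one_B=0$ for all cells $A'$ and $B$, equal or not. For $B\ne A$ it follows that
\[
Y(A\cap T,B)-G(A\cap T,B)=-\one_{A\cap T}^\top L_{Y-G}\one_B=-\one_T^\top L_{Y-G}\one_B .
\]
Since $G(A\cap T,B)$ is an integer, expanding each $\one_B$ by~\eqref{eq:cell} gives
\[
\phi_Y(T)\le\sum_B|\one_T^\top L_{Y-G}\one_B|\le2\sum_{S\text{ light}}|M(Y)_{S,T}-M(G)_{S,T}|\le6c(T)/K .
\]
The last step compares both $M(Y)$ and $M(G)$ with $R$.
\end{proof}

\subsection{Rounding the Fractional Graph}

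\begin{lemma}\label{lem:round}
From the graph $Y$ of Lemma~\ref{lem:fractional}, one can compute in deterministic polynomial time a simple graph $\Gt$ with $|\Gt|=|Y|$ and $\|M(\Gt)-M(Y)\|_c=O(\sqrt\eps\log^{2.5}n)$.
\end{lemma}

\paragraph{The procedure.}
There is one stage for each $\delta=2^{-q},2^{-q+1},\dots,1/2$, and $Y$ now denotes the current graph. When stage $\delta$ begins, all weights are multiples of $\delta$. Call a pair \emph{odd} if its weight is an odd multiple of $\delta$. Each group has integer weight, so it contains an even number of odd pairs.

We match the odd pairs of each group into \textbf{couples}. In the internal group the matching is arbitrary. In a crossing group, visit the sets $T\in\cL$ in order of increasing size. At $T$, match the still unmatched odd pairs whose outer ends lie in $T$, until at most one of them is left. At the end, match the remaining pairs arbitrarily.

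Say that $T$ \emph{separates} a couple of a crossing group if it contains exactly one of the two outer ends. By laminarity, the matching has the following property:
\begin{quote}
$(\star)$ The set $T$ separates exactly one couple of the group $(A,B)$ if $Y(A\cap T,B)$ is an odd multiple of $\delta$, and it separates none otherwise.
\end{quote}

For the $i$-th couple $(e,f)$ we will choose a sign $\sigma_i$, add $\sigma_i\delta$ to $Y_e$, and subtract $\sigma_i\delta$ from $Y_f$. All weights then become multiples of $2\delta$ in $[0,1]$, and the group totals do not change. So the last stage ends with a simple graph of the right total weight.

\paragraph{The variance of a stage.}
Let $\lambda=C_2\log n$ for a large constant $C_2$. We will ensure that every stage begins with
\begin{equation}\label{eq:inv}
\cut_Y(T)\le3c(T)\quad\text{and}\quad\phi_Y(T)\le\lambda\,c(T)/K\qquad\text{for all }T\in\cL .
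\end{equation}
An odd multiple of $\delta$ is at distance at least $\delta$ from the integers. Thus~\eqref{eq:inv} and $(\star)$ imply
\begin{equation}\label{eq:counts}
\#\{\text{odd pairs crossing }T\}\le\frac{3c(T)}\delta,\qquad
\#\{\text{couples separated by }T\}\le\frac{\lambda\,c(T)}{K\delta}.
\end{equation}
Put $a_e=\Lambda^{-1/2}b_e$, orienting the pairs of crossing groups from the outer end to the inner end. For the $i$-th couple $(e,f)$, let $Z_i=a_ea_e^\top-a_fa_f^\top$. The stage changes $\Lambda^{-1/2}M(Y)\Lambda^{-1/2}$ by $\delta\sum_i\sigma_iZ_i$.

\begin{claim}\label{clm:var}
If~\eqref{eq:inv} holds, then $\|\sum_iZ_i^2\|=O\big((h^3+h^2\lambda)/(K\delta)\big)$.
\end{claim}

\begin{proof}
Fix a unit vector $x$; we bound $\sum_i\|Z_ix\|^2$. For the $i$-th couple $(e,f)$, put $p_i=a_e+a_f$ and $d_i=a_e-a_f$. Then $Z_i=\frac12(p_id_i^\top+d_ip_i^\top)$, so
\begin{equation}\label{eq:split}
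\|Z_ix\|^2\le\|d_i\|^2\langle p_i,x\rangle^2+\|p_i\|^2\langle d_i,x\rangle^2 .
\end{equation}
By Cauchy--Schwarz and~\eqref{eq:counts},
\begin{equation}\label{eq:energy}
\sum_{e\text{ odd}}\langle a_e,x\rangle^2\le2h\sum_{e\text{ odd}}\ \sum_{T\text{ crossed by }e}\frac{x_T^2}{c(T)}\le\frac{6h}\delta .
\end{equation}

In every couple, $b_e$ and $b_f$ agree on all light sets. Hence $\|d_i\|^2=O(h/K)$, and by~\eqref{eq:energy} the first terms of~\eqref{eq:split} sum to $O(h^2/(K\delta))$. In the internal group we also have $\|p_i\|^2=O(h/K)$, so the second terms of its couples obey the same bound.

Now consider the second term for a couple in a crossing group with bottleneck $S$. Every set crossed by $e$ or $f$ has capacity at least $c(S)$, so $\|p_i\|^2=O(h/c(S))$. Let $\mathrm{Out}_i$ be the family of sets containing exactly one of the two outer ends, and define $\mathrm{In}_i$ likewise for the inner ends. Each family has at most $2h$ members, and $d_i$ is supported on their union. By Cauchy--Schwarz,
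\[
\|p_i\|^2\langle d_i,x\rangle^2\le\frac{O(h^2)}{c(S)}\Big(\sum_{T\in\mathrm{Out}_i}\frac{x_T^2}{c(T)}+\sum_{T\in\mathrm{In}_i}\frac{x_T^2}{c(T)}\Big).
\]
We sum over these couples and bound the coefficient of $x_T^2$ for a fixed $T$.

\emph{Outer ends.} By~\eqref{eq:counts}, at most $\lambda c(T)/(K\delta)$ couples have $T\in\mathrm{Out}_i$. Since $c(S)\ge1$, they contribute $O(h^2\lambda/(K\delta))$.

\emph{Inner ends.} If $T\in\mathrm{In}_i$, then $T$ splits the inner cell, which lies inside the bottleneck $S$. So $T$ is heavy, and $T\subsetneq S$ by laminarity. There are at most $h$ such sets $S$. By~\eqref{eq:counts}, each is the bottleneck of at most $3c(S)/\delta$ couples. These couples therefore contribute at most
\[
\sum_{S\supsetneq T}\frac{3c(S)}\delta\cdot\frac{O(h^2)}{c(S)\,c(T)}=O\Big(\frac{h^3}{\delta\,c(T)}\Big)=O\Big(\frac{h^3}{K\delta}\Big).
\]
Since $\sum_Tx_T^2=1$, the claim follows.
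\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We choose the signs so as to control both the matrix error and the defects. A light set splits no cell, so its defect is always zero.

Let $T$ be heavy and $\delta\le1/4$. If $z$ is an odd multiple of $\delta$, then $\operatorname{dist}(\cdot,\mathbb Z)$ is affine with slope $\pm1$ on $[z-\delta,z+\delta]$. By $(\star)$, the stage therefore changes $\phi_Y(T)$ by exactly $\delta\sum_i\sigma_i\tau_{i,T}$. Here the coefficients $\tau_{i,T}\in\{0,\pm1\}$ are known in advance, and are nonzero only when $T$ separates couple $i$. In the last stage, $\delta=1/2$, the new defects are irrelevant and we put $\tau_{i,T}=0$.

Let $\nu$ be the upper bound in Claim~\ref{clm:var}. Since $h=\Theta(\log n)$ and $1/K=32h\eps$, we have $\nu=O(\eps\log^4n/\delta)$. Form the block-diagonal matrices
\[
Z_i'=\frac{Z_i}{\sqrt\nu}\ \oplus\ \operatorname{diag}_{T\text{ heavy}}\Big(\tau_{i,T}\sqrt{\frac{K\delta}{\lambda\,c(T)}}\Big).
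\]
Their dimension is at most $4n$. By Claim~\ref{clm:var} and~\eqref{eq:counts}, $\|\sum_i(Z_i')^2\|\le1$. Proposition~\ref{prop:sign} gives signs with $\|\sum_i\sigma_iZ_i'\|\le C_3\sqrt{\log n}$, where $C_3$ is an absolute constant that does not depend on $C_2$. With these signs:
\begin{itemize}
\item $M(Y)$ changes by at most $C_3\delta\sqrt{\nu\log n}=O(\sqrt{\delta\eps}\log^{2.5}n)$ in the norm $\|\cdot\|_c$;
\item for $\delta\le1/4$, the defect of a heavy set $T$ changes by at most $C_3\sqrt{\delta\lambda\log n}\cdot\sqrt{c(T)/K}$. As $c(T)>K$, this is at most $C_3\sqrt{\delta\lambda\log n}\cdot c(T)/K$.
\end{itemize}

The sum of $\sqrt\delta$ over all stages is less than $3$. So the accumulated change in $M(Y)$ is always $O(\sqrt\eps\log^{2.5}n)$, which is at most $1$ if $c_1$ is small enough. Since $\cut_Y(T)=M(Y)_{T,T}$ starts at most $2c(T)$, it stays at most $3c(T)$. At the start of any stage, the defect of $T$ is at most
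\[
(6+3C_3\sqrt{\lambda\log n})\,c(T)/K\le\lambda\,c(T)/K,
\]
provided $C_2$ is large enough. Thus~\eqref{eq:inv} holds at every stage by induction, and the bound on the accumulated change proves the lemma.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:desp}}

\begin{proof}[Proof of Theorem~\ref{thm:desp}]
Compute $Y$ by Lemma~\ref{lem:fractional} and round it to $\Gt$ by Lemma~\ref{lem:round}. Then
\[
\|M(\Gt)-M(H)\|_c=O(\sqrt\eps\log^{2.5}n),
\]
and $|\Gt|=m$ if $m$ was given. By Lemma~\ref{lem:coords}, every cut of $\Gt$ is within a factor $1\pm O(\sqrt\eps\log^{4.5}n\log\log n)$ of the same cut of $H$. That cut is in turn within $1\pm\eps$ of its value in $G$.
\end{proof}

Result~\ref{res:desp} follows by taking $\eps=c_0\eta^2/\log^{10}n$ for a small enough constant $c_0$.

\section{Sublinear Algorithms}

Both corollaries use the following known constructions. They produce spectral sparsifiers, which are in particular cut sparsifiers.

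\begin{proposition}[\cite{BSS12}; see~\cite{McG14} for streams]\label{prop:bss}
A $(1\pm\eps)$ cut sparsifier with $O(n/\eps^2)$ edges can be computed in deterministic polynomial time. A $(1\pm\eps)$ cut sparsifier can also be computed in one pass over an insertion-only stream, in deterministic polynomial time and $\Ot(n/\eps^2)$ space.
\end{proposition}

We may assume $\eps\ge1/n$, since otherwise the whole graph fits within the stated bounds.

\subsection{Distributed Communication}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Each machine computes a sparsifier of its own edges with $O(n/\eps^2)$ edges, and rounds the weights down to multiples of $\eps/n^2$. Zero cuts remain zero, and every other cut changes by at most $\eps$. The result is therefore a $(1\pm2\eps)$ cut sparsifier. Its weights are at most $2n$, so each edge takes $O(\log n)$ bits to send.

The sum of the $k$ graphs is a $(1\pm2\eps)$ cut sparsifier of $G$, and the coordinator applies Theorem~\ref{thm:cc} to it. Rescaling $\eps$ by a constant gives the ratio $\alpha+\eps$.
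\end{proof}

\subsection{Insertion-Only Streams}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Run the streaming algorithm of Proposition~\ref{prop:bss} with accuracy a small constant times $\eps$, and apply Theorem~\ref{thm:cc} to its output.
\end{proof}

\begin{thebibliography}{ACGMW15}
\small
\bibitem[ACGMW15]{ACGMW15} K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth. Correlation clustering in data streams. ICML 2015.
\bibitem[AGM12]{AGM12} K.~J. Ahn, S.~Guha, and A.~McGregor. Graph sketches: sparsification, spanners, and subgraphs. PODS 2012.
\bibitem[ACN08]{ACN08} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM}, 2008.
\bibitem[AN06]{AN06} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem[AKP25]{AKP25} S.~Assadi, S.~Khanna, and A.~Putterman. Correlation clustering and (de)sparsification: graph sketches can match classical algorithms. STOC 2025.
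\bibitem[AW22]{AW22} S.~Assadi and C.~Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. ITCS 2022.
\bibitem[AK27]{AK27} S.~Azizeddin and E.~Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem[BCMT23]{BCMT23} S.~Behnezhad, M.~Charikar, W.~Ma, and L.-Y. Tan. Single-pass streaming algorithms for correlation clustering. SODA 2023.
\bibitem[BL06]{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
\bibitem[CCL+24]{CCL24} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster LP for correlation clustering. STOC 2024; corrected version arXiv:2404.17509.
\bibitem[CCL+25]{CCL25} N.~Cao et al. Solving the correlation cluster LP in sublinear time. STOC 2025.
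\bibitem[CMSY15]{CMSY15} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. STOC 2015; full version arXiv:1412.0681.
\bibitem[CLLN23]{CLLN23} V.~Cohen-Addad, E.~Lee, S.~Li, and A.~Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. FOCS 2023.
\bibitem[EKKL20]{EKKL20} M.~Eli\'a\v{s}, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee. Differentially private release of synthetic graphs. SODA 2020.
\bibitem[GS26]{GS26} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[HHR03]{HHR03} C.~Harrelson, K.~Hildrum, and S.~Rao. A polynomial-time tree decomposition to minimize congestion. SPAA 2003.
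\bibitem[Li21]{Li21} J.~Li. Deterministic mincut in almost-linear time. STOC 2021.
\bibitem[LMW26]{LMW26} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Near-optimal space and time cut sparsification in turnstile streams. arXiv:2611.03604.
\bibitem[LSV86]{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 1986.
\bibitem[McG14]{McG14} A.~McGregor. Graph stream algorithms: a survey. \emph{SIGMOD Record}, 2014.
\bibitem[R\"ac02]{Rac02} H.~R\"acke. Minimizing congestion in general networks. FOCS 2002.
\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[WX08]{WX08} A.~Wigderson and D.~Xiao. Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. \emph{Theory of Computing}, 2008.
\end{thebibliography}

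\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

Replace each $Z_i$ by $Z_i\oplus(-Z_i)$, so that it suffices to bound the largest eigenvalue. Let $\theta=\sqrt{\ln(2N)}$ and
\[
\Phi_k=\operatorname{tr}\exp\Big(\theta\sum_{i\le k}\sigma_iZ_i+\frac{\theta^2}2\sum_{i>k}Z_i^2\Big).
\]
For a uniformly random sign $\sigma$ and symmetric matrices $A$ and $Z$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(A+\sigma\theta Z)\le\operatorname{tr}\exp(A+\theta^2Z^2/2)$; see~\cite{Tro12}. So one of the two choices of $\sigma_k$ has $\Phi_k\le\Phi_{k-1}$. Making these choices in order gives
\[
\exp\Big(\theta\Big\|\sum_i\sigma_iZ_i\Big\|\Big)\le\Phi_r\le\Phi_0\le2Ne^{\theta^2/2},
\]
which is the required bound. It is enough to evaluate each potential to relative accuracy $1/(10r)$, as this increases $\Phi_r$ by only a constant factor. \qed

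\subsection{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}

Choose a prime $p=\mathrm{poly}(n/\eps)$ so large that $\xi:=2n^2/\sqrt p$ satisfies $(\alpha+1)\xi\le\eps$. Replace each vertex by a clique of $p^2$ copies, indexed by $\mathbb F_p^2$. Join copy $(x,y)$ of $u$ to copy $(x',y')$ of $v$ if the residue of $xx'+y+y'$ lies in $\{0,\dots,\lfloor pW_{uv}\rfloor-1\}$. Call this simple graph $W'$.

Fix $u\ne v$. Let $A$ be the adjacency matrix between their copies, and let $w=\lfloor pW_{uv}\rfloor/p$ be its density. Let $J$ be the all-ones matrix. By Fourier expansion, $A-wJ$ is a combination, with coefficients of modulus at most $1$, of the matrices with entries $e^{2\pi\mathrm i\,r(xx'+y+y')/p}$ for $r\ne0$. Each of these is the tensor product of a Fourier matrix of norm $\sqrt p$ and a rank-one matrix of norm $p$. Different values of $r$ give orthogonal row spaces and orthogonal column spaces. Hence $\|A-wJ\|\le p^{3/2}$.

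Consider any clustering of $W'$, and let $\rho$ be the fraction of the $p^4$ pairs between copies of $u$ and of $v$ that it keeps together. Apply the norm bound to each cluster and sum by Cauchy--Schwarz. This shows that the number of edges among the pairs kept together is $w\rho p^4\pm p^{7/2}$. So the number of disagreements between the two cliques, divided by $p^4$, is within $3/\sqrt p$ of
\[
W_{uv}(1-\rho)+(1-W_{uv})\rho .
\]
This is the expected cost of $uv$ in $W$ when each vertex independently takes the cluster of a uniformly random copy. Over all pairs $uv$, the errors total at most $\xi$.

Blowing up an optimal clustering of $W$ creates no disagreements inside the cliques, so $\OPT(W')\le p^4(\OPT(W)+\xi)$. Run $\cA$ on $W'$. Choosing random copies gives a clustering of $W$ with expected cost at most $\alpha(\OPT(W)+\xi)+\xi\le\alpha\,\OPT(W)+\eps$. The method of conditional expectations finds one that is at least as good. \qed

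\subsection{A Linear Loss Is Necessary}\label{app:tight}

\begin{proposition}
For every fixed $\eps\in(0,1/2)$ and all large $n$, there are two simple graphs with a common $(1\pm\eps)$ cut sparsifier such that no clustering is a $(1+\eps/2)$-approximation for both.
\end{proposition}

\begin{proof}
Let $G_+$ and $G_-$ be random graphs with edge probabilities $1/2+\eps/4$ and $1/2-\eps/4$. By Chernoff and union bounds, with high probability every cut is within a factor $1\pm o(1)$ of its expectation. Likewise, each of the at most $n^n$ clusterings has cost within $o(n^2)$ of its expectation. The complete graph with weights $1/2$ is then a $(1\pm\eps)$ cut sparsifier of both graphs.

The expected costs of any clustering in $G_+$ and $G_-$ add up to $\binom n2$, so it costs at least $(1/2-o(1))\binom n2$ in one of them. On the other hand, a single cluster for $G_+$, and singletons for $G_-$, each cost $(1/2-\eps/4+o(1))\binom n2$. The ratio tends to $1/(1-\eps/2)>1+\eps/2$.
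\end{proof}

Thus, even with an exact oracle, the term $O(\eps)$ in Theorem~\ref{thm:cc} cannot be replaced by $o(\eps)$.

\end{document}
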